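# Minimax Optimal Fixed-Budget Best Arm Identification with Entropy-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification when a context is observed before each draw and the target is the arm with the highest mean over contexts. Existing bounds on the worst-case expected simple regret use the true conditional variances, as if the dependence of outcomes on contexts could always be learned. We determine the minimax regret without this premise, for every fixed number of arms, every known context distribution, and a small neighborhood of an arbitrary class of bounded models with tied arms. With budget $T$, the regret multiplied by $\sqrt T$ is the value of a Gaussian game played on the best stratification of the contexts from a list of size $e^{\Theta(T)}$. The leading constant is sharp, and the bounds are uniform over classes. When the arms share a conditional variance with average $\sigma^2$ and a baseline function from a class $\mathcal F$, the regret is $c_K\sqrt{(\sigma^2+e_{\Theta(T)}(\mathcal F)^2)/T}$. Here $e_B(\mathcal F)$ is an entropy number and $c_K$ is the minimax constant of the Gaussian bandit without contexts.

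## 1 Introduction

In fixed-budget *best arm identification* (BAI), an experimenter assigns $T$ units, one at a time, to $K$ treatment arms and then recommends one arm. The loss is the *simple regret*, the gap between the best mean and the mean of the recommended arm (Bubeck et al., 2011). Kato, Imaizumi, Ishihara, and Kitagawa (2023) point out that contexts can reduce this loss even when one arm must be recommended for everybody. Contexts explain part of the variation in outcomes, and they indicate where each arm needs samples.

Kato et al. bound the worst-case regret in terms of the conditional variances. Their analysis leaves two questions. First, their upper and lower bounds differ by a constant and a factor $\sqrt{\log K}$. Second, the conditional variances are the right scale only if the conditional moments can be learned during the experiment. With rich contexts this may fail, and a worst-case criterion selects the models in which it fails. How much can contexts help in an experiment of size $T$?

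We answer both questions with one formula. A stratification $\varphi$ of the contexts turns a model $P$ into a finite Gaussian game with minimax value $\gamma(P,\varphi)$. For a class $\mathcal P$, put
$$\Gamma_B(\mathcal P)=\inf_{\mathcal L}\ \sup_{P\in\mathcal P}\ \min_{\varphi\in\mathcal L}\gamma(P,\varphi),$$
where $\mathcal L$ ranges over lists of at most $e^B$ stratifications, each with at most $B$ strata. Let $R_T$ be the minimax regret over a small neighborhood of a class $\mathcal P$ of models with tied arms. We prove that
$$\Gamma_{MT}(\mathcal P)-\varepsilon\ \le\ \sqrt T\,R_T\ \le\ \Gamma_{T/M}(\mathcal P)+\varepsilon\qquad(T\ge M).$$
The constant $M$ does not depend on the context distribution or on $\mathcal P$, so both may change with $T$. We assume no smoothness, sparsity, or convexity.

The main difficulty is the lower bound, which must cover strategies that balance contexts and react to outcomes. A variance inequality does not give the sharp regret of such strategies. Nor can we make the data indistinguishable from data without the unlearnable structure. With $D$ equally likely contexts, repeated contexts expose that structure once $T\gg\sqrt D$, long before it becomes useful. We show instead that what the experiment learns about this structure is almost independent of which arm is best.

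Our contributions are: (i) a lower bound for all adaptive strategies, proved by simulating the experiment inside a Gaussian game; (ii) the Learn–Stratify–Play (LSP) strategy; (iii) its minimax optimality with the sharp leading constant; and (iv) formulas for two arms and for arms with a common baseline.

**Organization.** Section 2 sets up the problem. Section 3 states the lower bounds, Section 4 defines the strategy, and Section 5 establishes its optimality. Section 6 discusses related work, and Section 7 gives examples. The longer proofs are in the appendices.

## 2 Problem Setting

Fix $K\ge2$ and a probability measure $\zeta$ on a standard Borel space $\mathcal X$. A *bandit model* $P$ specifies an outcome law $P^a(\cdot|x)$ on $[0,1]$ for each arm $a\in[K]$ and context $x$. Let $\mu^a_P(x)$ and $\nu^a_P(x)$ be its first two moments, and let $\mu^a(P)=\int\mu_P^a\,d\zeta$.

In round $t$, the experimenter sees a fresh context $X_t\sim\zeta$, draws an arm $A_t$, and observes $Y_t\sim P^{A_t}(\cdot|X_t)$. Let $H_t$ be the history of the first $t$ rounds. A *strategy* chooses $A_t$ from $(H_{t-1},X_t)$ and a recommendation $\hat a_T$ from $H_T$. It may use a random seed, and it knows $T$, $\zeta$, and the model class. The minimax expected simple regret over a class $\mathcal Q$ is
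$$R_T(\mathcal Q)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal Q}\ \mathbb E_P\Big[\max_a\mu^a(P)-\mu^{\hat a_T}(P)\Big].$$

As in Kato et al., a model is *null* if $\mu^1(P)=\dots=\mu^K(P)$. Its conditional means may still differ across arms. For a nonempty class $\mathcal P$, the *neighborhood* $\mathcal P^\delta$ consists of the models $P'$ for which some $P\in\mathcal P$ satisfies
$$|\mu^a_{P'}(x)-\mu^a_P(x)|\le\delta,\qquad|\nu^a_{P'}(x)-\nu^a_P(x)|\le\delta\qquad\text{for all }a,x.$$
We study $R_T(\mathcal P^\delta)$ for classes $\mathcal P$ of null models. The class expresses what is known about the role of contexts, and the neighborhood allows any arm to be best.

**Notation.** For a matrix $v$, $|v|$ is the sum of the absolute values of its entries. The standard normal distribution function is $\Phi$, and $\omega(z)=10Kz^{1/4}$.

## 3 Lower Bounds for the Worst-case Expected Simple Regret

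### 3.1 Recap: Bounds with the True Conditional Variances

Let $V=\inf_w\max_a\mathbb E[\sigma^a(X)^2/w(a|X)]$, where $\sigma^a(x)^2$ is the conditional variance and $w$ ranges over assignment probabilities. Kato et al. state the asymptotic lower bound $\frac1{12}\sqrt{V/T}$ for strategies that recommend tied arms with equal probability. Their upper bound has order $\sqrt{V\log K/T}$ and rests on a central limit theorem at a fixed model. Neither bound depends on the size of the model class.

### 3.2 The Stratified Gaussian Game

**Definition 3.1.** Let $v\in[0,\infty)^{K\times S}$. The game $G_n(v)$ has an unknown parameter $\theta\in\mathbb R^{K\times S}$ and $n$ rounds. In each round the player uses the earlier rounds to choose one arm $a_j$ for every stratum $j\in[S]$, and then observes independent variables $N(\theta_{a_jj},\,nv_{a_jj})$. Finally the player recommends an arm $a$ and loses $\max_b\bar\theta_b-\bar\theta_a$, where $\bar\theta_a=\sum_j\theta_{aj}$. Let $\gamma_n(v)$ be the minimax expected loss, and let $\gamma(v)=\inf_n\gamma_n(v)$.

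**Lemma 3.2.**

(a) The function $\gamma$ is nondecreasing in each entry, $\gamma(cv)=\sqrt c\,\gamma(v)$, and $\gamma(v)\le2\sqrt{K|v|}$.

(b) We have $\gamma_n(v)\to\gamma(v)$. Replacing a group of proportional columns by their sum does not change $\gamma$. In particular, zero columns may be deleted.

(c) If $|v|,|v'|\le K$, then $|\gamma(v)-\gamma(v')|\le\omega(|v-v'|)$, whatever the number of strata.

(d) If $v$ has positive entries, then $\gamma_n(v)$ is the supremum of the Bayes losses of finitely supported priors.

(e) If $K=2$, then $\gamma(v)=c_*\big(\sum_j(\sqrt{v_{1j}}+\sqrt{v_{2j}})^2\big)^{1/2}$, where $c_*=\max_{z>0}z\Phi(-z)\approx0.17$.

The proof is in Appendix A. Let $c_K$ be the value of $\gamma$ at a single column of ones. It is the limit of $\sqrt n$ times the minimax simple regret for $n$ draws from $K$ Gaussian arms of unit variance. By the lemma, $c_2=2c_*$, and
$$\gamma(v)=c_K\Big(\sum_jv_j\Big)^{1/2}\qquad\text{if }v_{aj}=v_j\text{ for all }a.\tag{1}$$

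### 3.3 The Learnable Value of a Class

A *stratification* with $S$ strata is a measurable map $\varphi$ from $\mathcal X$ to the probability simplex on $[S]$. A unit with context $X$ receives a label $J\sim\varphi(X)$. The *moments* of $(P,\varphi)$ are
$$p_j=\int\varphi_j\,d\zeta,\qquad b_{aj}=\int\varphi_j\mu^a_P\,d\zeta,\qquad s_{aj}=\int\varphi_j\nu_P^a\,d\zeta.$$
Writing $Y^a$ for the outcome of arm $a$, define
$$v_{aj}(P,\varphi)=p_j\operatorname{Var}_P(Y^a|J=j)=\min_{u\in[0,1]}\big(s_{aj}-2ub_{aj}+u^2p_j\big)\tag{2}$$
and $\gamma(P,\varphi)=\gamma(v(P,\varphi))$. Note that $v_{aj}\le p_j/4$. When the moments change, $v_{aj}$ changes by at most $|\Delta s_{aj}|+2|\Delta b_{aj}|+|\Delta p_j|$.

**Definition 3.3.** For $B\ge1$, the *learnable value* of $\mathcal P$ is
$$\Gamma_B(\mathcal P)=\inf_{\mathcal L}\sup_{P\in\mathcal P}\min_{\varphi\in\mathcal L}\gamma(P,\varphi).$$
The infimum is over lists of at most $e^B$ stratifications, each with at most $B$ strata.

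The learnable value is nonincreasing in $B$ and lies in $[0,K]$. Lemma 3.2(c) gives
$$\Gamma_B(\mathcal P^\delta)\le\Gamma_B(\mathcal P)+\omega(3K\delta).\tag{3}$$

### 3.4 Lower Bounds for Arbitrary Classes

**Theorem 3.4.** For every $K$ and $\varepsilon,\delta>0$, there is $M$ such that, for every $(\mathcal X,\zeta)$, every class $\mathcal P$ of null models, and every $T\ge M$,
$$\sqrt T\,R_T(\mathcal P^\delta)\ge\Gamma_{MT}(\mathcal P)-\varepsilon.$$

For nondegenerate discrete outcomes, the neighborhood may shrink at the parametric rate. Let $\mathcal Y\subset[0,1]$ be finite with at least two points, and let $\kappa>0$. Call $P$ *$(\mathcal Y,\kappa)$-regular* if every $P^a(\cdot|x)$ is supported on $\mathcal Y$ and gives each of its points probability at least $\kappa$.

**Theorem 3.5.** For every $K,\mathcal Y,\kappa,\varepsilon$, there is $M$ such that, for every $(\mathcal X,\zeta)$, every class $\mathcal P$ of $(\mathcal Y,\kappa)$-regular null models, and every $T\ge M$,
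$$\sqrt T\,R_T\big(\mathcal P^{M/\sqrt T}\big)\ge\Gamma_{MT}(\mathcal P)-\varepsilon.$$

Both theorems are proved in Appendix B. The index is linear in $T$ for the following reason. Draw a null model and, independently, a small perturbation $\theta$ from a finite set. Imagine $N$ auxiliary observations of the unperturbed model. Given the history, they can together reveal only $O(1)$ bits about $\theta$, so a typical one reveals $O(1/N)$. Knowing $\theta$ therefore changes the prediction of a fresh unperturbed outcome by $O(1/N)$ in Kullback–Leibler divergence. Over $T$ rounds the total is $O(T/N)$.

## 4 The LSP Strategy

The strategy takes a list $\mathcal L$ of stratifications with $S$ strata and constants $h,\beta,L,n$, all chosen in Appendix C.

### 4.1 Learning a Stratification

In the first $T_1=\lceil hT\rceil$ rounds, draw arms uniformly. For every $\varphi\in\mathcal L$, compute
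$$(\hat b_{aj},\hat s_{aj})=\frac K{T_1}\sum_{t\le T_1}\mathbf 1[A_t=a]\,\varphi_j(X_t)\,(Y_t,Y_t^2).$$
Insert these and the known $p_j$ into (2). Let $\hat u_{aj}$ be a minimizer, and let $\hat v_{aj}$ be the minimum, clipped to $[0,p_j/4]$. Select the $\hat\varphi$ that minimizes $\gamma(\hat v)$ and keep its estimates. Put $v^+_{aj}=\beta(\lceil\hat v_{aj}/\beta\rceil+1)$. Also put $\hat\mu^a=\sum_j\hat b_{aj}$, which does not depend on the stratification.

### 4.2 Sampling and Recommendation

Take a player of $G_n(v^+)$ with worst-case loss at most $\gamma(v^+)+h$. Run $n$ blocks of $k=\lfloor(T-T_1)/n\rfloor$ rounds. In each block:

1. Ask the player for arms $(a_j)_{j\in[S]}$.
2. For each unit, draw $J_t\sim\hat\varphi(X_t)$ and set $A_t=a_{J_t}$.
3. For each $j$, with $a=a_j$ and independent Gaussian noise, give the player the observation
$$U_j=\sqrt{nk}\Big(p_j\hat u_{aj}+\frac1k\sum_{t\in\text{block}}\mathbf 1[J_t=j](Y_t-\hat u_{aj})\Big)+N\big(0,\,n(v^+_{aj}-\hat v_{aj})\big).$$

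Let $\check a$ be the player's recommendation, and let $\tilde a$ maximize $\hat\mu^a$. Recommend $\check a$ if $\hat\mu^{\check a}\ge\hat\mu^{\tilde a}-L/\sqrt T$, and $\tilde a$ otherwise.

## 5 Minimax Optimality of the LSP Strategy

### 5.1 Upper Bounds for the Expected Simple Regret

**Theorem 5.1.** For every $K$ and $\varepsilon>0$, there is $M$ such that, for every $(\mathcal X,\zeta)$, every class $\mathcal Q$, and every $T\ge M$, an LSP strategy has worst-case expected simple regret at most $(\Gamma_{T/M}(\mathcal Q)+\varepsilon)/\sqrt T$.

The proof is in Appendix C.

### 5.2 Minimax Optimality

Theorems 3.4 and 5.1, together with (3), give our main result.

**Theorem 5.2.** For every $K$ and $\varepsilon>0$, and every $\delta>0$ with $\omega(3K\delta)\le\varepsilon/2$, there is $M$ such that, for every $(\mathcal X,\zeta)$, every class $\mathcal P$ of null models, and every $T\ge M$,
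$$\Gamma_{MT}(\mathcal P)-\varepsilon\ \le\ \sqrt T\,R_T(\mathcal P^\delta)\ \le\ \Gamma_{T/M}(\mathcal P)+\varepsilon.$$

For each class, the two sides nearly agree at all but a bounded number of scales.

**Corollary 5.3.** In Theorem 5.2, $|\sqrt T R_T(\mathcal P^\delta)-\Gamma_T(\mathcal P)|\le2\varepsilon$ for all $T\ge M$ outside at most $K/\varepsilon$ intervals of the form $[T_i/M^2,M^2T_i]$.

*Proof.* The inequality can fail only if $\Gamma_B$ drops by more than $\varepsilon$ on $[T/M,MT]$. A maximal disjoint family of such intervals has at most $K/\varepsilon$ members, and every other such interval meets one of them. ∎

### 5.3 Explicit Forms

For two arms, Lemma 3.2(e) gives
$$\gamma(P,\varphi)=c_*\sqrt{\mathbb E\big[(\operatorname{sd}_P(Y^1|J)+\operatorname{sd}_P(Y^2|J))^2\big]}.$$
This has the form of the two-armed bound of Kato et al., with the sharp constant and with the learned stratum in place of the context.

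For a class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$, the *entropy number* $e_B(\mathcal F)$ is the infimum of the radii at which $e^B$ balls of $L^2(\zeta)$ cover $\mathcal F$.

**Corollary 5.4.** Suppose that in each $P\in\mathcal P$ all arms have the same conditional mean $f_P$ and the same conditional variance, whose average over contexts is $\sigma^2$. Let $\mathcal F=\{f_P:P\in\mathcal P\}$. Then Theorem 5.2 holds, with a larger $M=M(K,\varepsilon,\delta)$, in the form
$$c_K\sqrt{\sigma^2+e_{MT}(\mathcal F)^2}-2\varepsilon\ \le\ \sqrt T\,R_T(\mathcal P^\delta)\ \le\ c_K\sqrt{\sigma^2+e_{T/M}(\mathcal F)^2}+2\varepsilon.$$

*Proof.* Write $f=f_P$ and $u_j=\mathbb E[f(X)|J=j]$. By (1),
$$\gamma(P,\varphi)=c_K\big(\sigma^2+\mathbb E(f(X)-u_J)^2\big)^{1/2}.$$
Choose an integer $k\ge c_K/\varepsilon$.

Given a cover of $\mathcal F$, clip each center $g$ to $[0,1]$ and stratify by its $k$ level sets of width $1/k$. Then $\mathbb E(f-u_J)^2\le(\|f-g\|+1/k)^2$. Hence $\Gamma_B\le c_K(\sigma^2+e_B^2)^{1/2}+\varepsilon$ for $B\ge k$.

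Conversely, Jensen's inequality gives $\|f-\sum_ju_j\varphi_j\|^2\le\mathbb E(f-u_J)^2$. Rounding the $u_j$ to multiples of $1/k$ turns a list into a cover with at most $e^B(k+1)^B$ centers. Hence $\Gamma_B\ge c_K(\sigma^2+e_{CB}^2)^{1/2}-\varepsilon$ with $C=1+\log(k+1)$. Now apply Theorem 5.2. ∎

## 6 Discussion and Related Work

### 6.1 Related Work

Hahn et al. (2011) and Tabord-Meehan (2023) use a pilot to choose assignment probabilities and strata for estimating a treatment effect. Our first stage descends from their designs. Hirano and Porter (2009, 2023) develop Gaussian limits for treatment choice and batched experiments. Adusumilli (2022) proves that Neyman allocation is minimax for two arms, and Lemma 3.2(e) applies his argument stratum by stratum. Armstrong (2022) proves efficiency bounds over all designs, locally at a fixed model. Cho and Kallus (2026) use contexts in fixed-confidence BAI.

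Robins and Ritov (1997) show that covariates need not help uniformly when the outcome model is unrestricted. The closest quantitative result we know is that of Mou et al. (2022). For independent data with a known propensity score, they show that the squared error of estimating a linear functional includes an approximation error that depends on the sample size. Their lower bounds hold up to constant factors. Cytrynbaum (2026) bounds what design can achieve for unadjusted estimators under smooth outcome models, and Li and Simchi-Levi (2026) study how fast sequential designs approach the efficiency bound. Theorem 5.2 concerns simple regret with any fixed number of arms. It combines adaptive sampling, arbitrary classes of means and variances, and the sharp constant.

Our proof borrows several devices. The auxiliary sample is a variant of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The stable prior comes from an energy increment argument (Frieze and Kannan, 1999). Stratifying by the level sets of a prediction is familiar from multicalibration (Hébert-Johnson et al., 2018).

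### 6.2 Scope

For $K\ge3$, we have no closed form for the Gaussian value $\gamma$. Theorem 5.2 does not fix the constant inside the transition intervals of Corollary 5.3. The constant $M$ depends on $K$ and is not explicit, and LSP need not be computationally efficient. The lower bound uses the sequential arrival of contexts, so it does not cover designs that see all $T$ contexts in advance.

## 7 Examples

Here the class may depend on $T$, and limits are taken as $T\to\infty$ and then $\delta\to0$. In the first two examples, every arm has outcome $f(x)\pm\sigma$ with equal probabilities, where $f$ takes the values $\frac12\pm\tau$ and $\sigma+\tau\le\frac12$.

**High-dimensional contexts.** Let $\zeta=N(0,I_d)$ and $f_w(x)=\frac12+\tau\operatorname{sign}\langle w,x\rangle$ for unit vectors $w$. Then
$$\sqrt T R_T\to c_K\sigma\quad\text{if }d/T\to0,\qquad\sqrt T R_T\to c_K\sqrt{\sigma^2+\tau^2}\quad\text{if }d/T\to\infty.$$
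Indeed, $\|f_w-f_{w'}\|^2=4\tau^2\angle(w,w')/\pi$, so nets of the sphere give $e_B\to0$ when $B/d\to\infty$. The sphere also contains exponentially many almost orthogonal vectors. When $B/d\to0$, some ball of any cover contains a diverging number of the corresponding functions, so $e_B\to\tau$. In the second regime, no strategy improves on ignoring the contexts. Since $\sigma$ may be arbitrarily small, the true conditional variances do not control the regret.

**Heavy-tailed categories.** Let $\zeta(x)\propto1/x$ on $\{1,\dots,D\}$, where $D=\lceil T^\alpha\rceil$ and $\alpha>1$, and allow every sign pattern for $f$. Then
$$\sqrt T R_T\to c_K\sqrt{\sigma^2+(1-1/\alpha)\tau^2}.$$
Listing the first $\lfloor B\rfloor$ signs gives $e_B^2\le\tau^2\zeta\{x>B\}$. Conversely, some ball of any cover contains at least a fraction $e^{-B}$ of the patterns. By subadditivity of entropy and Pinsker's inequality, their mean signs satisfy $\sum_xm_x^2\le2B$. Its squared radius is therefore at least $\tau^2\sum_x\zeta(x)(1-m_x^2)\ge\tau^2(\zeta\{x>B\}-2/\log D)$.

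**Unknown variances with many arms.** Let $\zeta$ be uniform on $[D]$, with $K$ dividing $D$. In context $x$, one arm $c(x)$ has outcome $\frac12\pm\sigma$ with equal probabilities, and the others have outcome $\frac12$. The unknown labeling $c$ uses each arm $D/K$ times.

If $D/T\to0$, each context can be a stratum. Sampling the noisy arm in each stratum gives $\limsup\sqrt TR_T\le\gamma(\sigma^2I_K/K)\le\sigma\sqrt{2\log K/K}$.

If $D/T\to\infty$, the limit is $c_K\sigma/\sqrt K$. One stratum attains this value. For the converse, take $B=O(T)$ and draw the labels independently and uniformly. Hoeffding's inequality, applied to each sign matrix and each member of a list, shows that $\sum_{a,j}|v_{aj}-\sigma^2p_j/K|\le z$ for the whole list except with probability $e^B2^{KB}e^{-z^2D/2}$. The labeling is balanced with probability at least $(D+1)^{-K}$, which is larger for fixed $z>0$ and large $T$. Now use (1) and Lemma 3.2(c).

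The usual change-of-measure bound gives $c_K\ge\sqrt K/8$. Unlearnable variances alone can thus cost a factor of order at least $\sqrt{K/\log K}$.

## 8 Conclusion

In the worst case, contexts are worth as much as the best stratification that can be selected with order $T$ bits. This determines the minimax simple regret, up to a constant factor in that number of bits, for any fixed number of arms and any class of bounded null models.

## Appendix A. Preliminaries and Proof of Lemma 3.2

We use three classical results.

- **Minimax theorem** (Fan, 1953). For continuous affine functions $R_\theta$ on a compact convex set, $\min_q\sup_\theta R_\theta(q)=\sup_\Lambda\min_q\int R_\theta(q)\,d\Lambda$, where $\Lambda$ ranges over finitely supported distributions.
- **Sudakov's inequality** (Ledoux and Talagrand, 1991). Let $W$ be the isonormal Gaussian process on a Hilbert space. A finite set $A$ has an $\alpha$-net inside $A$ of log-cardinality at most $C_0\alpha^{-2}(\mathbb E\max_AW)^2$, where $C_0$ is universal.
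- **Finite experiments** (Le Cam and Yang, 2000). Fix a finite parameter set, and consider experiments whose laws are dominated by the law at a base parameter. Suppose their vectors of likelihood ratios converge in distribution, under the base parameter, to that of a limit experiment. Then there are Markov kernels in both directions that map the laws to each other with total variation errors tending to zero.

**Proof of (a).** The player can add noise and can rescale. In $G_K(v)$, drawing each arm once in every stratum estimates $\bar\theta_a$ with variance $K\sum_jv_{aj}$. Recommending the largest estimate loses at most twice the largest error, whose mean is at most $\sqrt{K|v|}$.

**Proof of (b).** Partition the columns into groups $g$, and let $v'$ have the group sums as columns. Drawing the same arm throughout a group and adding the observations shows $\gamma(v)\le\gamma(v')$.

Now suppose $v_{aj}=\lambda_jv'_{ag}$ for $j\in g$, where $\lambda_j\ge0$ and $\sum_{j\in g}\lambda_j=1$. Fix $n$, let $N$ be large, and put $k=\lfloor N/n\rfloor-K$. An observation in $G_N(nkv'/N)$, divided by $nk$, is an increment over time $1/(nk)$ of a Brownian motion with drift $\theta_{ag}$ and variance rate $v'_{ag}$. The player can fill in the path with a Brownian bridge. An increment over time $\lambda_j/n$, multiplied by $n$, is an observation in $G_n(v)$ with parameter $\lambda_j\theta_{ag}$.

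In each group, one round of $G_n(v)$ requires $K$ time intervals of total length $1/n$. These cost at most $k+K$ rounds. Thus $\sqrt{nk/N}\,\gamma_N(v')\le\gamma_n(v)$, and $\limsup_N\gamma_N(v')\le\gamma(v)$. This proves $\gamma(v')=\gamma(v)$. Singleton groups give $\gamma_N(v)\to\gamma(v)$.

**Proof of (c).** Let $z=|v-v'|$. Both values are at most $2K$, so assume $0<z\le1$. Put $h=1/\lceil z^{-1/4}\rceil$, and let $n$ be a multiple of $K/h$.

In $G_{(1+h)n}(v')$, cycle through the arms for $hn$ rounds. This gives independent unbiased estimates $\hat\theta_{aj}$ with variances at most $2Kv'_{aj}/h$. Call $(a,j)$ *exceptional* if $v'_{aj}>(1+h)v_{aj}$, in which case $v'_{aj}\le2|v'_{aj}-v_{aj}|/h$. Let $\theta'$ equal $\hat\theta$ on exceptional pairs and $\theta$ elsewhere. Then $\mathbb E\max_a|\bar\theta'_a-\bar\theta_a|\le2\sqrt{Kz}/h$.

In the remaining rounds, play $G_n((1+h)^2v)$ with parameter $\theta'$, by simulating the exceptional observations and adding noise to the others. Letting $n\to\infty$ gives
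$$\gamma(v')\le(1+h)\gamma(v)+4\sqrt{Kz}/h\le\gamma(v)+10Kz^{1/4}.$$
Now exchange $v$ and $v'$.

**Proof of (d).** Represent a player by the functions $q(\alpha_1,\dots,\alpha_n,a\mid y_1,\dots,y_n)$, the products of the probabilities of its choices $\alpha_i\in[K]^S$ and $a$ along the observations $y_i\in\mathbb R^S$. These functions are nonnegative and sum to one. The marginal of $(\alpha_1,\dots,\alpha_i)$ depends only on $y_1,\dots,y_{i-1}$. Conversely, taking ratios recovers a player from any such $q$. The constraints define a convex, weak* compact subset of $L^\infty$. The expected loss at each $\theta$ is affine and continuous on it, so the minimax theorem applies.

**Proof of (e).** By (a) and (c), we may assume $v$ is positive. Put $r_j=\sqrt{v_{1j}}+\sqrt{v_{2j}}$ and $V=\sum_jr_j^2$. Allocating the fractions $\sqrt{v_{aj}}/r_j$ gives an unbiased Gaussian estimate of $\bar\theta_1-\bar\theta_2$ whose variance tends to $V$. Its sign has limiting worst-case loss $c_*\sqrt V$.

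Conversely, put equal prior mass on $\pm\theta$, where $\theta_{1j}=\lambda r_j\sqrt{v_{1j}}$ and $\theta_{2j}=-\lambda r_j\sqrt{v_{2j}}$. Whichever arm is drawn, stratum $j$ yields a known multiple of $N(\pm\lambda r_j/\sqrt n,1)$. The Bayes loss is $\lambda V\Phi(-\lambda\sqrt V)$, whose maximum over $\lambda>0$ is $c_*\sqrt V$. ∎

## Appendix B. Proof of the Lower Bounds (Theorems 3.4 and 3.5)

We first find a prior on which no stratification performs well. We then refine it so that $O(T)$ observations barely move its mean. Finally, we perturb it and simulate the resulting experiment in a Gaussian game. All priors have finite support.

### B.1 A Prior that Defeats Every Stratification

**Lemma B.1.** For every $K$, $S$, and $h>0$, there is $C\ge S$ with the following property. If $B\ge1$ and $g<\Gamma_{CB}(\mathcal P)-h$, then some prior $\Pi_0$ on $\mathcal P$ satisfies
$$\Pi_0\{P:\gamma(P,\varphi)\le g\}\le e^{-B}\qquad\text{for every }\varphi\text{ with }S\text{ strata}.$$

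*Proof.* Stratifications with $S$ strata form a weakly compact convex subset of the unit ball of $L^2(\zeta;\mathbb R^S)$. Each moment is linear and 1-Lipschitz in $\varphi$, so $\gamma(P,\cdot)$ is weakly continuous.

Say that a list *serves* $P$ if some member has $\gamma(P,\varphi)\le g+h$. No list of length $\lfloor e^{CB}\rfloor$ serves all of $\mathcal P$. The lists that serve a given $P$ form a closed set. By compactness, no such list serves all of some finite $\mathcal P_0\subset\mathcal P$.

Suppose no prior on $\mathcal P_0$ has the stated property. Apply the minimax theorem to the finitely many sets $\{P\in\mathcal P_0:\gamma(P,\varphi)\le g\}$. We obtain a finitely supported distribution $\rho$ on stratifications such that $\rho\{\varphi:\gamma(P,\varphi)\le g\}\ge e^{-B}$ for every $P\in\mathcal P_0$.

Choose $\alpha>0$ with $\omega(8KS\alpha)\le h$. Divide the cube $[0,1]^{(2K+1)S}$ of moments into boxes of side at most $\alpha$, and put $B'=B+(2K+1)S\log\lceil1/\alpha\rceil$. For each $P\in\mathcal P_0$, there is a set $E_P$ with $\rho(E_P)\ge e^{-B'}$ on which $\gamma(P,\varphi)\le g$ and the moments lie in one box. The moments of $\varphi_P=\mathbb E_\rho[\varphi|E_P]$ lie in the same box.

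For $\lambda>0$, Jensen's inequality gives
$$\lambda W(\varphi_P)\le\log\mathbb E_\rho\big[e^{\lambda W(\varphi)}\big|E_P\big]\le B'+\log\mathbb E_\rho e^{\lambda W(\varphi)}.$$
Hence $\mathbb E\max_PW(\varphi_P)\le\inf_\lambda(B'/\lambda+\lambda/2)=\sqrt{2B'}$. By Sudakov's inequality, the set of all $\varphi_P$ has an $\alpha$-net of log-cardinality at most $2C_0B'/\alpha^2$. This is at most $CB$ for a suitable $C=C(K,S,h)$.

For each $P$, some net point has moments within $2\alpha$ of those of a member of $E_P$. By (2) and Lemma 3.2(c), the net serves all of $\mathcal P_0$, a contradiction. ∎

### B.2 Stable Priors and Their Strata

From here through Section B.4, the models in $\mathcal P$ are $(\mathcal Y,\kappa)$-regular. Regard them as elements of a Hilbert space with
$$\|P\|^2=\frac1K\sum_{a,y}\int P^a(y|x)^2\,d\zeta(x)\le1.$$
Write $Q_\Pi$ for the mean of a prior $\Pi$. Call $\Pi$ *$(r,\eta)$-stable* if $\|Q_{\Pi'}\|^2\le\|Q_\Pi\|^2+\eta$ for every prior $\Pi'\le e^r\Pi$. In that case, every random prior $\Pi'\le e^r\Pi$ with $\mathbb E\Pi'=\Pi$ satisfies
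$$\mathbb E\|Q_{\Pi'}-Q_\Pi\|^2=\mathbb E\|Q_{\Pi'}\|^2-\|Q_\Pi\|^2\le\eta.\tag{4}$$

**Lemma B.2.** For every prior $\Pi_0$ and $r,\eta>0$, there is an $(r,\eta)$-stable prior $\Pi\le e^{r/\eta}\Pi_0$.

*Proof.* The numbers $E_i=\max\{\|Q_\Pi\|^2:\Pi\le e^{ir}\Pi_0\}$ are nondecreasing and lie in $[0,1]$. Some integer $0\le i\le1/\eta$ has $E_{i+1}\le E_i+\eta$. Take a maximizer for $E_i$. ∎

Fix $h\in(0,1/2)$, and choose $\beta\in(0,1)$ with $\omega(2K\beta)\le h$. Given $\Pi$, put $Q=Q_\Pi$. Divide $[0,1]^{K\times\mathcal Y}$ into $S=\lceil2/(h\kappa)\rceil^{K|\mathcal Y|}$ equal boxes, and partition $\mathcal X$ according to the box containing $(Q^a(y|x))_{a,y}$. Let $C_1,\dots,C_{S'}$ be the cells of mass at least $\beta/S$. Their complement $C_0$ has mass at most $\beta$.

For $j\ge1$, let $q_{aj}$ be the average of $Q^a(\cdot|x)$ over $C_j$. Let $u_{aj}$ be its mean, and put $v^\circ_{aj}=\zeta(C_j)\operatorname{Var}(q_{aj})$. Then
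$$|Q^a(y|x)-q_{aj}(y)|\le h\kappa/2\quad(x\in C_j),\qquad v^\circ_{aj}\ge v_{\min}:=\frac{\beta\kappa(\operatorname{diam}\mathcal Y)^2}{2S}.\tag{5}$$

**Lemma B.3.** There is $\eta_0=\eta_0(K,\mathcal Y,\kappa,h)>0$ with the following property. Suppose $\Pi$ is $(\log2,\eta_0)$-stable and $\Pi\{P:\gamma(P,\varphi)\le g\}\le1/2$ for every $\varphi$ with $S$ strata. Then $\gamma(v^\circ)\ge g-h$.

*Proof.* Let $\varphi$ have strata $C_0\cup C_1,C_2,\dots,C_{S'}$, padded with empty ones. Let $\psi(P)$ be one of the $2KS$ moments $b_{aj},s_{aj}$. It takes values in $[0,1]$ and is a linear functional of $P$ with norm at most $\sqrt{K|\mathcal Y|}$.

The two priors $(1\pm(\psi(P)-\psi(Q)))\Pi$ are at most $2\Pi$ and average to $\Pi$. Write their means as $Q\pm D$. By (4), $\|D\|^2\le\eta_0$, so
$$\operatorname{Var}_\Pi\psi=\psi(D)\le\sqrt{K|\mathcal Y|\eta_0}.$$
For small $\eta_0$, Chebyshev's inequality shows that, with probability above $1/2$, every moment of $P$ is within $\beta/(3S)$ of that of $Q$. Some such $P$ has $\gamma(P,\varphi)>g$, and it satisfies $|v(P,\varphi)-v(Q,\varphi)|\le K\beta$. By (2), removing $C_0$ from the first stratum changes $v(Q,\varphi)$ by at most $K\beta$ more. Apply Lemma 3.2(b,c). ∎

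### B.3 Gaussian Simulation

For $\theta\in\mathbb R^{K\times S'}$, define $P_\theta=P+d_\theta$, where $d_\theta=0$ on $C_0$ and
$$d^a_\theta(y|x)=\frac{\theta_{aj}\,q_{aj}(y)(y-u_{aj})}{v^\circ_{aj}\sqrt T}\qquad(x\in C_j,\ j\ge1).$$
Suppose $|\theta_{aj}|\le Lv^\circ_{aj}$ for all $a,j$. Then $\sum_yd^a_\theta=0$ and $\sum_y|d^a_\theta|\le L/\sqrt T$. For $T\ge(2L/\kappa)^2$, $P_\theta$ is therefore a model whose outcome probabilities are at least $\kappa/2$. Moreover,
$$\mu^a(P_\theta)=\mu^a(P)+\bar\theta_a/\sqrt T.\tag{6}$$

**Proposition B.4.** Fix $K,\mathcal Y,\kappa,h$, an integer $n\ge K^2/h$, and numbers $L\ge1$ and $\tau>0$. There are $M_1\ge1$ and $\eta>0$, depending only on these, such that the following holds for $T\ge M_1$.

Let $\Pi$ be $(M_1T,\eta)$-stable. Let $\Lambda$ be a prior on at most $L$ points, each satisfying $|\theta_{aj}|\le Lv^\circ_{aj}$. Run any strategy on $P_\theta$, where $(P,\theta)\sim\Pi\otimes\Lambda$. Then some player of $G_{n+K^2}((1-h)^4v^\circ)$, facing $\theta\sim\Lambda$, recommends an arm $\check a$ such that the laws of $(\theta,\check a)$ and $(\theta,\hat a_T)$ are within $\tau$ in total variation.

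*Proof.* By conditioning on the seed, we may assume the strategy is deterministic.

**Step 1: the prediction barely depends on $\theta$.** Introduce auxiliary observations $Z_1,Z_2,\dots$ that the strategy does not see. Each consists of a context from $\zeta$, a uniform arm, and an outcome from the unperturbed $P$. Given $P$, they are independent of each other and of everything else. Put
$$Q_{t,N}=\mathbb E[P\mid Z_{1:N},H_{t-1}],\qquad Q^\theta_{t,N}=\mathbb E[P\mid Z_{1:N},H_{t-1},\theta].$$
These give the conditional laws of $Z_{N+1}$ without and with knowledge of $\theta$. For every $t$, Pinsker's inequality and the chain rule for mutual information yield
$$\frac12\sum_{N\ge0}\mathbb E\|Q^\theta_{t,N}-Q_{t,N}\|^2\le\sum_{N\ge0}I(\theta;Z_{N+1}\mid Z_{1:N},H_{t-1})\le\log L.$$
Let $M_0$ be a large integer. Summing over $t$ and averaging over $0\le N<M_0T$, we find one $N$ for which
$$\sum_{t=1}^T\mathbb E\|Q^\theta_{t,N}-Q_{t,N}\|^2\le\frac{2\log L}{M_0}.\tag{7}$$
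Fix this $N$ and drop it from the notation.

**Step 2: the prediction stays near $Q$.** For every $(P,\theta)$, the product of the outcome probabilities in $(Z_{1:N},H_{t-1})$ lies in $[(\kappa/2)^{N+T},1]$. The other factors of the likelihood do not depend on $(P,\theta)$. Thus Bayes' formula defines $Q_t$ at every history, and the posterior of $P$ is at most $(2/\kappa)^{N+T}\Pi$. If $M_1\ge(M_0+1)\log(2/\kappa)$, then (4) gives $\mathbb E\|Q_t-Q\|^2\le\eta$.

Call round $t$ *usable* if $X_t\in C_j$ for some $j\ge1$ and
$$Q_t^{A_t}(y|X_t)\ge(1-h)q_{A_tj}(y)\qquad\text{for all }y.$$
Suppose $X_t\notin C_0$ and the round is unusable. By (5) and $q_{aj}\ge\kappa$, we have $|Q_t^a(y|X_t)-Q^a(y|X_t)|>h\kappa/2$ for some $a,y$. Since $X_t$ is independent of $Q_t$, Markov's inequality gives
$$\mathbb P(X_t\notin C_0,\ t\text{ unusable})\le4K\eta/(h\kappa)^2.\tag{8}$$

**Step 3: a surrogate experiment.** Let $\mathbb P$ be the law of $(\theta,Z_{1:N},H_T)$. Given $(\theta,Z_{1:N},H_{t-1},X_t)$, the outcome $Y_t$ has law $Q^\theta_t+d_\theta$, evaluated at $(A_t,X_t)$. Define $\mathbb P'$ by replacing this conditional law with
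$$Q_t+\mathbf 1[t\text{ usable}]\,d_\theta,$$
keeping the function $Q_t$ and all other conditional laws unchanged.

The new outcome probabilities are at least $\kappa/2$. Apply the chain rule and the inequality $\mathrm{KL}(p\|p')\le\sum_y(p-p')^2/p'$. Bound the term for $A_t$ by the sum over arms, and use that $X_t$ is independent of $(Q_t,Q_t^\theta)$. Then (7) and (8) give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac4\kappa\Big(\frac{2K\log L}{M_0}+\frac{4K\eta L^2}{(h\kappa)^2}\Big).$$
Choose $M_0$ and $\eta$ so that, by Pinsker's inequality, the two laws are within $\tau/2$ in total variation.

Under $\mathbb P'$, the auxiliary sample is independent of $\theta$, and only usable rounds involve $\theta$. In a usable round with arm $a$ and cell $j$, the outcome can be generated as follows. With probability $h$, draw it from $(Q_t-(1-h)q_{aj})/h$, which does not involve $\theta$. Otherwise, take a fresh draw from
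$$q^\theta_{aj}(y)=q_{aj}(y)\Big(1+\frac{\theta_{aj}(y-u_{aj})}{(1-h)v^\circ_{aj}\sqrt T}\Big).$$
So a player can generate $\mathbb P'$ if it can supply independent draws from the laws $q^\theta_{aj}$ on demand.

**Step 4: one Gaussian observation yields a batch.** A *batch* for $(a,j)$ consists of $k_j=\lceil(1+h)\zeta(C_j)T/n\rceil$ independent draws from $q^\theta_{aj}$. By Taylor expansion and the central limit theorem, its log-likelihood ratio against $\theta=0$ is, under $\theta=0$,
$$\theta_{aj}\xi-\tfrac12\theta_{aj}^2I_{aj}+o_p(1),\qquad I_{aj}=\frac{1+h}{(1-h)^2nv^\circ_{aj}},$$
where $\xi$ is asymptotically $N(0,I_{aj})$ and does not depend on $\theta$.

By the result on finite experiments, a Markov kernel converts one observation $N(\theta_{aj},1/I_{aj})$ into a batch, with total variation error $o(1)$ on the support of $\Lambda$. This error is uniform. Indeed, $q_{aj}$, $\zeta(C_j)$, and the at most $L$ values of $\theta_{aj}$ range over a fixed compact set on which $v^\circ_{aj}\ge v_{\min}$. Along any convergent subsequence, the batch experiment and the Gaussian experiment have the same limit.

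An observation in our game has variance $(n+K^2)(1-h)^4v^\circ_{aj}\le1/I_{aj}$. After adding noise, each round of the game therefore buys one batch in every cell, for an arm of the player's choice.

**Step 5: the supply never runs out.** First suppose the batches are exact. Use $K^2$ rounds to stock $K$ batches for every $(a,j)$. Divide the experiment into $n$ blocks of length at most $\lceil T/n\rceil$. By Chebyshev's inequality, with probability $1-o(1)$, no block has more than $k_j$ contexts in any $C_j$. Otherwise the player stops and recommends arbitrarily.

Simulate each block from the stocks. Afterwards, in each cell, discard unread draws until exactly $k_j$ draws have been removed in total. Then use one round of the game to buy, in each cell, a batch for the arm with the smallest stock.

Measured in batches, the stocks of a cell sum to $K^2$ at the start of each block. Only a stock below $K$ is ever replenished, so none exceeds $K+1$. Each is therefore at least $K^2-(K-1)(K+1)=1$, which suffices for the block. No decision depends on unread draws, so every draw used is fresh.

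Replacing exact batches by those of Step 4 adds an error of $(n+K^2)S\cdot o(1)$. For large $M_1$, the errors of Steps 4 and 5 total at most $\tau/2$. The player outputs the strategy's recommendation on the simulated history. ∎

### B.4 Proof of Theorem 3.5

Choose $h\in(0,1/2)$ with $(5+3K)h\le\varepsilon$. This fixes $\beta,S,v_{\min}$. Put $n=\lceil K^2/h\rceil$.

Consider the matrices $v^-$ with $K$ rows and at most $S$ columns whose entries are integer powers of $1-h$ in $[(1-h)^5v_{\min},1]$. There are finitely many. For each, Lemma 3.2(d) gives a prior $\Lambda(v^-)$ whose Bayes loss in $G_{n+K^2}(v^-)$ is at least $\gamma(v^-)-h$. Choose $L$ to bound all their support sizes and all the ratios $|\theta_{aj}|/v_{\min}$.

Take $M_1$ and $\eta\le\eta_0$ from Proposition B.4 with $\tau=h/L$, and take $C$ from Lemma B.1. None of these constants depends on $T$, $\zeta$, or $\mathcal P$.

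Put $B=(M_1/\eta+1)T$ and $g=\Gamma_{CB}(\mathcal P)-2h$. Lemmas B.1 and B.2 give an $(M_1T,\eta)$-stable prior $\Pi$ on $\mathcal P$ with
$$\Pi\{P:\gamma(P,\varphi)\le g\}\le e^{M_1T/\eta-B}\le1/2$$
for every $\varphi$ with $S$ strata. By Lemma B.3, $\gamma(v^\circ)\ge g-h$.

Choose $v^-$ with $(1-h)^5v^\circ\le v^-\le(1-h)^4v^\circ$ entrywise, and let $\Lambda=\Lambda(v^-)$. The models $P_\theta$ belong to $\mathcal P^{L/\sqrt T}$. Since $P$ is null, (6) shows that $\sqrt T$ times the simple regret equals the loss in the game. This loss is at most $L$, because $\sum_jv^\circ_{aj}\le1/4$.

By adding noise, the player from Proposition B.4 can play $G_{n+K^2}(v^-)$. Hence every strategy has Bayes regret, multiplied by $\sqrt T$, at least
$$\gamma(v^-)-h-L\tau\ \ge\ (1-h)^{5/2}\gamma(v^\circ)-2h\ \ge\ \Gamma_{CB}(\mathcal P)-(5+3K)h.$$
The last step uses $\gamma(v^\circ)\le K$. Take $M=\max\{L,\ M_1,\ C(M_1/\eta+1)\}$. ∎

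### B.5 Proof of Theorem 3.4

Choose an integer $k$ with $2/k\le\delta/2$ and $\omega(6K/k)\le\varepsilon/2$. Round each outcome at random to a neighboring point of $\mathcal Y=\{0,1/k,\dots,1\}$, preserving its mean. Then, with probability $1/k$, replace it by a uniform point of $\mathcal Y$.

This maps $\mathcal P$ onto a class $\mathcal P_\circ$ of null models that are regular with $\kappa=1/(k(k+1))$. The first two conditional moments move by at most $2/k$. By (3), $\Gamma_B(\mathcal P_\circ)\ge\Gamma_B(\mathcal P)-\varepsilon/2$ for every $B$.

Apply Theorem 3.5 to $\mathcal P_\circ$ with accuracy $\varepsilon/2$, obtaining a constant $M'$. If $T\ge(2M'/\delta)^2$, then $\mathcal P_\circ^{M'/\sqrt T}\subset\mathcal P^\delta$. The theorem follows with $M=\max\{M',(2M'/\delta)^2\}$. ∎

## Appendix C. Proof of Theorem 5.1

**Step 1: boundedly many strata suffice.** Put $B=T/M$, and take a list that attains $\Gamma_B(\mathcal Q)$ within $\varepsilon/4$. Choose $\alpha\in(0,1)$ with $2\omega(2K\alpha)\le\varepsilon/4$, and put $S=\lceil1/\alpha\rceil^{2K}$.

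Given $P$ and $\varphi$, sort the nonempty strata into $S$ groups. Within each group, each arm's means differ by at most $\alpha$, and so do its variances. Let $\varphi'$ merge the groups.

In each group, replace the variances by those of one representative stratum. This moves $v(P,\varphi)$ by at most $K\alpha$ and makes the columns of the group proportional. The matrix of group sums is then within $K(\alpha+\alpha^2)$ of $v(P,\varphi')$. By Lemma 3.2(b,c), $\gamma(P,\varphi')\le\gamma(P,\varphi)+\varepsilon/4$.

Let $\mathcal L$ contain all mergings of the original stratifications into $S$ strata. Then $\log|\mathcal L|\le(1+\log S)T/M$, and
$$\min_{\varphi\in\mathcal L}\gamma(P,\varphi)\le\Gamma_{T/M}(\mathcal Q)+\varepsilon/2\qquad(P\in\mathcal Q).\tag{9}$$

**Step 2: the first stage.** Fix $P\in\mathcal Q$, $\eta>0$, and $\beta\le1/(4S)$. Let $\mathcal E$ be the event that all $\hat b_{aj}$ and $\hat s_{aj}$, for all $\varphi\in\mathcal L$, have error at most $\eta$. Hoeffding's inequality gives
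$$\mathbb P(\mathcal E^c)\le4KS|\mathcal L|\exp(-2\eta^2hT/K^2).\tag{10}$$
On $\mathcal E$, every entry of every $\hat v$ has error at most $3\eta$. Since $|v^+|\le K$, Lemma 3.2(c) and (9) give
$$\gamma(v^+)\le\bar\gamma:=\Gamma_{T/M}(\mathcal Q)+\varepsilon/2+\omega(3KS\eta)+\omega(2KS\beta).$$
The matrix $v^+$ has finitely many possible values. By Lemma 3.2(b), a single $n=n(K,S,\beta,h)$ provides the required player for all of them.

**Step 3: the second stage is nearly Gaussian.** Condition on a first stage in $\mathcal E$ and on the earlier blocks. Put $\theta_{aj}=\sqrt{nk}\,b_{aj}(P,\hat\varphi)$, so that $\bar\theta_a=\sqrt{nk}\,\mu^a(P)$. The observation $U_j$ has mean exactly $\theta_{a_jj}$.

Let $F$ be the quadratic in (2). Its estimate has uniform error at most $3\eta$, so
$$(b_{aj}-p_j\hat u_{aj})^2\le F(\hat u_{aj})-v_{aj}\le6\eta.$$
The vectors $(\mathbf 1[J_t=j](Y_t-\hat u_{a_jj}))_j$ are independent and bounded. By the last display, their covariance is entrywise within $9\eta$ of $\operatorname{diag}(\hat v_{a_jj})$.

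After division by $\sqrt n$, the added noise $\xi$ has variance at least $\beta$ in each coordinate. For every Borel set $A$, the function $z\mapsto\mathbb P(z+\xi\in A)$ therefore has derivatives up to order three bounded in terms of $\beta$. Replace the $k$ centered summands one at a time by Gaussians with covariance $\operatorname{diag}(\hat v_{a_jj})$, and expand to third order. This shows that $U$ is within $C_1(\eta+k^{-1/2})$ in total variation of an observation in $G_n(v^+)$, where $C_1=C_1(S,\beta)$. The errors add over the $n$ blocks.

**Step 4: the recommendation.** Let $D=\max_a|\hat\mu^a-\mu^a(P)|$. Then $\mathbb ED^2\le K^2/(hT)$. The simple regret $r$ of the final recommendation is always at most $L/\sqrt T+2D$. If $2D\le L/\sqrt T$, switching from $\check a$ to $\tilde a$ can only raise the true mean. Writing $\check r$ for the regret of $\check a$, we obtain
$$\sqrt T\,r\le\min\{\sqrt T\,\check r,\ 2L\}+8TD^2/L.$$
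Together with Steps 2 and 3, this gives
$$\sqrt T\,\mathbb Er\le\sqrt{\frac T{nk}}\,(\bar\gamma+h)+2L\Big(\mathbb P(\mathcal E^c)+nC_1(\eta+k^{-1/2})\Big)+\frac{8K^2}{hL}.$$

Recall that $\Gamma_{T/M}(\mathcal Q)\le K$ and $nk/T\to1-h$. Choose, in this order, $h$ small, $L$ large, $\beta$ small, $n$ as in Step 2, and $\eta$ small. Finally choose $M$ large, in particular so that $(1+\log S)/M\le\eta^2h/K^2$, which makes (10) small for all $T\ge M$. The right side is then at most $\Gamma_{T/M}(\mathcal Q)+\varepsilon$. Every choice depends only on $K$ and $\varepsilon$. ∎
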